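\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Spectra and Poles of Large Block-Hankel Autoregressions]
{Spectra and Poles of Autoregressions Built on Large Block-Hankel Gaussian Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 60B20; Secondary 62M15, 42C05}
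\keywords{Block-Hankel matrices, vector autoregression, matrix orthogonal polynomials, free log-normal law, Painlev\'e III.}

\begin{abstract}
An autoregression of order $L$ is fitted by least squares to $N$ samples of an $M$-dimensional stationary complex Gaussian time series, so that the regressors form an $ML\times N$ block-Hankel matrix. We assume that $ML/N\to c\in(0,1)$, $L\to\infty$, $M/(\log N)^3\to\infty$, and that the transfer function of the series and its inverse are uniformly bounded and H\"older continuous. We prove that, at most frequencies, the eigenvalues of the fitted spectral density relative to the true one follow asymptotically the free log-normal law with mean $1$ and variance $-2\log(1-c)$. If $M$ and $L$ also exceed a suitable fixed power of $\log N$, we prove that the $ML$ poles of the fitted model have a limiting distribution on the scale $1/L$ near the unit circle. It is given by a one-dimensional variational problem whose Euler--Lagrange equation is of Painlev\'e III type. Both laws depend on $c$ only.
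\end{abstract}
\maketitle

\section{Introduction}

\subsection{The problem and the main results.}

We observe an $M$-dimensional stationary time series
\[
x(n)=\sum_{k\ge0}G_k\,\eps(n-k),
\]
where the $\eps(n)$ are independent standard circular complex Gaussian vectors. Its transfer function is $G(w)=\sum_kG_kw^k$, its spectral density is $S(\nu)=G(e^{-2\ii\pi\nu})G(e^{-2\ii\pi\nu})^H$, and its innovation covariance is $\Sigma=G_0G_0^H$. Let $Y$ and $W$ be the $M\times N$ and $ML\times N$ matrices whose $n$th columns are
\[
N^{-1/2}x(n)\qquad\text{and}\qquad N^{-1/2}\big(x(n-1)^T,\dots,x(n-L)^T\big)^T .
\]
Up to the order of its rows, $W$ is a stack of $M$ Hankel matrices of size $L\times N$. For a series with independent components, it is the matrix studied by Loubaton and Mestre \cite{LM17}.

The least squares autoregression of order $L$ is
\[
\hat A=(\hat A_1,\dots,\hat A_L)=YW^H(WW^H)^{-1},\qquad
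\hat\Sigma=(Y-\hat AW)(Y-\hat AW)^H .
\]
Put $\hat a(w)=I-\sum_{l=1}^L\hat A_lw^l$. The \emph{fitted spectral density} $\hat S$ and the \emph{poles} $\lambda_1,\dots,\lambda_{ML}$ of the fitted model are defined by
\[
\hat S(\nu)=\hat a(e^{-2\ii\pi\nu})^{-1}\,\hat\Sigma\,\hat a(e^{-2\ii\pi\nu})^{-H},
\qquad
\det\hat a(w)=\prod_{j=1}^{ML}(1-\lambda_jw).
\]
We determine their behaviour when $ML/N\to c\in(0,1)$, $L\to\infty$ and $M/(\log N)^3\to\infty$ (Assumption \ref{as:dim}). The functions $G$ and $G^{-1}$ are supposed bounded and $\gamma$-H\"older, uniformly in $N$ (Assumption \ref{as:G}). No independence or sparsity is required of the components of $x$.

Let $\mu_c$ be the probability measure on $(0,\infty)$ such that, for each $\eta>0$, the number $q=\int\frac{\eta y}{1+\eta y}\,d\mu_c(y)$ is the root in $(0,1)$ of
\begin{equation}\label{eq:mu}
q=\eta\,(1-q)\,(1-c)^{2q}.
\end{equation}
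This is the \emph{free log-normal law} \cite{BV,Biane} with mean $1$ and variance $2\ell$, where $\ell=-\log(1-c)$. Its support is known to be the interval with end points $(1-c)(1+\ell\pm r)e^{\pm r}$, where $r=\sqrt{\ell^2+2\ell}$.

\begin{thm}\label{th:spec}
Under Assumptions \ref{as:dim} and \ref{as:G}, for each bounded continuous function $\psi$ on $(0,\infty)$,
\[
\int_0^1\Big|\frac1M\tr\psi\big(S(\nu)^{-1/2}\hat S(\nu)S(\nu)^{-1/2}\big)-\int\psi\,d\mu_c\Big|\,d\nu\longrightarrow0
\]
in probability.
\end{thm}

To describe the poles, set $\sigma(s)=c/(1-cs)$. For $t>0$ and a real function $\ph\in H^1([0,1])$, define
\begin{equation}\label{eq:action}
\cA_t(\ph)=\int_0^1\Big[t\sin^2\frac{\ph}{2}-\frac{(\ph'+t\sin\ph)^2}{8\,\sigma(s)}\Big]ds,
\qquad
\Phi_c(t)=\sup_{\ph(1)=0}\cA_t(\ph).
\end{equation}
Let $t_c$ be the supremum of the $t>0$ for which the solution of
\begin{equation}\label{eq:riccati}
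y'=2t(1+y)+\sigma(s)y^2,\qquad y(0)=0,
\end{equation}
stays finite on $[0,1]$.

\begin{thm}\label{th:poles}
The function $\Phi_c$ is convex, $\pi_c=\Phi_c''$ is a probability measure, and the smallest point of its support is $t_c>0$. Suppose that Assumptions \ref{as:dim} and \ref{as:G} hold and that $\min(M,L)\ge(\log N)^{34/\gamma}$. Then, for each continuous compactly supported function $h$ on $\R\times(\R/2\pi\mathbb Z)$,
\[
\frac1{ML}\sum_{j:\,\lambda_j\ne0}h\big(-L\log|\lambda_j|,\arg\lambda_j\big)\longrightarrow
\iint h(t,\omega)\,d\pi_c(t)\,\frac{d\omega}{2\pi}
\]
in probability.
\end{thm}

In particular, the fraction of poles of modulus at least $e^{-t/L}$ tends to $\Phi_c'(t)$ wherever this derivative exists. The Euler--Lagrange equation of \eqref{eq:action} is a third Painlev\'e equation (Remark \ref{re:painleve}). Theorem \ref{th:spec} allows a set of exceptional frequencies of vanishing measure. Theorem \ref{th:poles} allows $o(ML)$ exceptional poles, so it does not assert that the fitted model is stable.

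The proofs replace the time shift by a Haar unitary matrix. The Levinson--Whittle recursion \cite{Whittle} then has independent reflection coefficients (Section \ref{sec:model}), and regularized log-determinants along it solve Hamilton--Jacobi equations in the limit (Section \ref{sec:HJ}). Section \ref{sec:comparison} shows that the replacement changes the fitted filter very little. The poles are eigenvalues of a non-Hermitian matrix, and they also require the singular value bounds of Section \ref{sec:small}. Theorem \ref{th:poles} is proved in Section \ref{sec:poles}.

\subsection{Motivations}

The matrix $W$ was introduced in \cite{LM17} to analyse a test of independence of $M$ series based on $\log\det WW^H$. The central difficulty pointed out there is the choice of $L$: dependence at long lags can only be seen with a large $L$, and then $ML/N$ is not small. This determinant is a product of determinants of prediction error covariances of orders $0,\dots,L-1$. It is thus one summary of the fitted autoregressions. Coherences, resonances and damping rates are read from the same fit, through $\hat S$ and the poles. Our theorems say what a large $L$ does to these objects.

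The effect is substantial. With ten samples per regressor ($c=0.1$), the support of $\mu_c$ is already about $[0.36,2.27]$. Moreover, the fitted model contains of the order of $ML$ slowly damped modes, whose limiting distribution is the same for white noise as for any other series covered by Theorem \ref{th:poles}. The proof of Theorem \ref{th:spec} also gives the following scalar limits. The last one is the bias of the log-determinant, valid for dependent as well as independent components.

\begin{cor}\label{co:scalar}
Under Assumptions \ref{as:dim} and \ref{as:G}, in probability,
\begin{gather}
\frac1M\tr\big(\Sigma^{-1}\hat\Sigma-(1-c)I\big)^2\to0,\label{eq:in}\\
\frac1M\int_0^1\tr\big(\Sigma^{-1}\hat a(e^{-2\ii\pi\nu})S(\nu)\hat a(e^{-2\ii\pi\nu})^H\big)d\nu\to\frac1{1-c},\label{eq:out}\\
\frac1{ML}\log\frac{\det WW^H}{\det\E(WW^H)}\to\int_0^1\log(1-cs)\,ds.\label{eq:logdet}
\end{gather}
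\end{cor}

\subsection{On the literature.}

For fixed $M$ and slowly growing $L$, the theory of long autoregressions is due to Berk \cite{Berk} and to Lewis and Reinsel \cite{LR}. In the scalar case with $L^3/N\to0$, the estimate $\hat S$ is consistent, with relative variance $2L/N$. This matches the variance $2\ell\sim2c$ of $\mu_c$ for small $c$. The closest result on the poles is that of Onatski and Uhlig \cite{OU}. They showed that the poles become uniformly distributed on the unit circle when $M$ is fixed, $(\log N)/L\to0$ and $L^3/N\to0$. Theorem \ref{th:poles} treats proportionally many regressors and resolves the radial distribution.

In the regime $ML/N\to c$, the eigenvalues of $WW^H$ and of its block-normalized version were studied in \cite{L16,LM17,LM22}. The deterministic equivalents of \cite{LM17} concern normalized traces of the resolvent, which are averages over $ML$ directions. They do not give the law of the $M\times M$ matrix $\hat a(w)$. For smoothed periodograms in high dimension, Marcenko--Pastur laws were obtained in \cite{LRo,Deitmar}. Non-Hermitian limit laws have been studied for sample autocovariance matrices at a fixed lag \cite{BH}, for matrix polynomials with independent coefficients \cite{BN}, and for matrix polynomials of fixed degree with coupled coefficients \cite{SZ}. To our knowledge, neither $\mu_c$ nor $\pi_c$ has been obtained before for a fitted autoregression.

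Several of our tools come from earlier work. Replacing a cyclic shift by a Haar matrix by means of eigenvalue rigidity is an idea of Bykhovskaya and Gorin \cite{BG1,BG2}, who used it for cointegration tests of fixed order. The independence of reflection coefficients under the Haar measure is due to Killip and Nenciu \cite{KN} in the scalar case; for matrix versions see \cite{Neretin,GR}. Hamilton--Jacobi equations for regularized log-determinants were developed in \cite{DHK,GNT}. The passage from singular values to eigenvalues follows the Hermitization scheme, as in \cite{TV}.

\subsection{Assumptions, notations and background.}

\begin{assum}\label{as:dim}
As $N\to\infty$, $ML/N\to c\in(0,1)$, $L\to\infty$ and $M/(\log N)^3\to\infty$.
\end{assum}

\begin{assum}\label{as:G}
The function $G$, which depends on $N$, is analytic in the unit disc, and continuous and invertible on its closure. There are $\kappa<\infty$ and $\gamma\in(0,1)$, independent of $N$, such that $\|G(w)\|\le\kappa$ and $\|G(w)^{-1}\|\le\kappa$ for $|w|\le1$, and $\|G(w)-G(w')\|\le\kappa|w-w'|^\gamma$ for $|w|=|w'|=1$.
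\end{assum}

By Privalov's theorem, Assumption \ref{as:G} holds for independent components whose spectral densities are uniformly $\gamma$-H\"older and uniformly bounded above and below.

\smallskip\noindent\textbf{Notations.}
The spectral norm is $\|A\|$. If $A$ has $M$ rows or $M$ columns, $\|A\|_2^2=M^{-1}\tr AA^H$. For an $M\times M$ matrix, $\tau(A)=M^{-1}\tr A$. A polynomial $p(w)=\sum_lp_lw^l$ with $M\times M$ coefficients is identified with the block row $p=(p_0,p_1,\dots)$, so that $\|p\|_2^2=\int_0^1\|p(e^{2\ii\pi\nu})\|_2^2d\nu$. It acts on a sequence $z$ by $(pz)(n)=\sum_lp_lz(n-l)$, and so does a power series. We put
\[
D=\lfloor\sqrt L\rfloor,\qquad L'=L+D,\qquad N'=N+L'.
\]
As in \cite{LM17}, a \emph{nice constant} is a positive constant that does not depend on $L,M,N$; the letter $C$ stands for such constants. A matrix is \emph{well conditioned} if its singular values lie between two nice constants. Estimates are meant for $N$ large, and ``w.h.p.'' means with probability tending to $1$.

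\smallskip\noindent\textbf{Background.} We use three published estimates.
\begin{itemize}
\item[(B1)] \cite[Section 2]{BBvH}. Let $X=A_0+\sum_ig_iA_i$, with $d\times d$ Hermitian $A_i$ and independent real standard Gaussian $g_i$. Let $X_{\rm free}=A_0\otimes1+\sum_iA_i\otimes s_i$, with $(s_i)$ a free semicircular family. Put $a^2=\|\sum_{i\ge1}A_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. For $u\ge0$, with probability at least $1-e^{-u^2}$, every eigenvalue of $X$ is within $C(\sqrt{av}\,(\log d)^{3/4}+vu)$ of the spectrum of $X_{\rm free}$.
\item[(B2)] \cite[Lemma 10]{MM}. The ordered eigenangles $\omega_j\in[0,2\pi)$ of an $n\times n$ Haar unitary matrix satisfy, for $u>0$,
\[
\PP\big(|\omega_j-2\pi j/n|>4\pi u/n\big)\le4\exp\big(-\min\{u^2/(1+\log n),u\}\big).
\]
\item[(B3)] See \cite{Vershynin}. For $n\ge M$, the singular values of an $M\times n$ standard Gaussian matrix are within $C\sqrt M$ of $\sqrt n$ with probability at least $1-2e^{-M}$.
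\end{itemize}

\section{The unitary model and its lattice recursion.}\label{sec:model}

Let $X$ be a matrix with $M(L'+1)$ linearly independent rows. For $k\le L'$, we write $a_k[X]$ for the polynomial $p$ that minimizes $\|pX\|_2$ subject to $p(0)=I$ and $\deg p\le k$, and we put $\Sigma_k[X]=a_k[X]XX^Ha_k[X]^H$. These are the prediction filter and the prediction error covariance of order $k$.

Let $F_0$ be an $M\times N'$ matrix with orthonormal rows, and let $U$ be an independent $N'\times N'$ Haar unitary matrix. The \emph{unitary model} is the matrix $X^U$ with block rows $F_0U^l$, $0\le l\le L'$. The next result is essentially known \cite{KN,Neretin,GR}. We prove it to fix the conventions.

\begin{prop}\label{pr:lattice}
There are independent matrices $\alpha_0,\dots,\alpha_{L'-1}$, where $\alpha_k$ is distributed as an $M\times M$ corner of a Haar unitary matrix of size $N'-kM$, with the following properties. Put $\rho_k=(I-\alpha_k\alpha_k^H)^{1/2}$, $\tilde\rho_k=(I-\alpha_k^H\alpha_k)^{1/2}$, $f_0=b_0=I$, and
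\begin{equation}\label{eq:lattice}
\begin{aligned}
f_{k+1}(w)&=\rho_k^{-1}\big(f_k(w)-w\alpha_kb_k(w)\big),\\
b_{k+1}(w)&=\tilde\rho_k^{-1}\big(wb_k(w)-\alpha_k^Hf_k(w)\big).
\end{aligned}
\end{equation}
Then each $f_kX^U$ has orthonormal rows, the rows of $b_0X^U,\dots,b_{L'}X^U$ together are orthonormal, and
\begin{equation}\label{eq:aU}
a_k[X^U]=\Gamma_kf_k,\qquad\Sigma_k[X^U]=\Gamma_k\Gamma_k^H,\qquad\Gamma_k=\rho_0\cdots\rho_{k-1}.
\end{equation}
\end{prop}

\begin{proof}
Let $\cK_k$ be the row span of $F_0,\dots,F_0U^k$, with $\cK_{-1}=\{0\}$, and let $\mathcal F_k$ be the $\sigma$-field generated by these matrices. We argue by induction on $k$, starting from $B_0=F_0$. Suppose that $F_k=f_kX^U$ and $B_k=b_kX^U$ are $\mathcal F_k$-measurable, and that their rows are orthonormal bases of $\cK_k\ominus\cK_{k-1}U$ and $\cK_k\ominus\cK_{k-1}$. Suppose also that, given $\mathcal F_k$, the restriction of $U$ to $\cK_{k-1}^\perp$ is a uniformly distributed isometry onto $(\cK_{k-1}U)^\perp$.

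The latter space has dimension $N'-kM\ge2M$ and contains the rows of $F_k$. Given $\mathcal F_k$, the matrix $B_kU$ is a uniform orthonormal frame in it. Hence $\alpha_k=F_k(B_kU)^H$ has the stated law, is independent of $\mathcal F_k$, and satisfies $\|\alpha_k\|<1$ almost surely. The matrices $F_k-\alpha_kB_kU$ and $B_kU-\alpha_k^HF_k$ have rows orthogonal to $\cK_kU$ and $\cK_k$ respectively, and their Gram matrices are $\rho_k^2$ and $\tilde\rho_k^2$. This gives \eqref{eq:lattice}. The field $\mathcal F_{k+1}$ is generated by $\mathcal F_k$ and $B_kU$, and a uniform isometry conditioned on its values on a subspace is uniform on the orthogonal complement. This closes the induction.

Finally, $F_k$ is orthogonal to $F_0U,\dots,F_0U^k$ and $f_k(0)=\Gamma_k^{-1}$, which gives \eqref{eq:aU}.
\end{proof}

Enlarging the probability space, we write $\alpha_k=(Z_kZ_k^H+Z_k'Z_k'^H)^{-1/2}Z_k$, where the $[Z_k,Z_k']$ are independent $M\times(N'-kM)$ matrices with i.i.d. Gaussian entries of variance $1/(N'-kM)$. On the event where (B3) fails for $Z_k$ or for $[Z_k,Z_k']$, we replace $\alpha_k$ by $0$. W.h.p. no coefficient is changed. From now on $\alpha_k$ denotes the modified coefficient, and $f_k,b_k,\Gamma_k$ are built from the modified coefficients. These are independent, their laws are invariant under left and right multiplication by unitary matrices, and
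\begin{equation}\label{eq:alpha}
\|\alpha_k\|\le CL^{-1/2},\qquad\E\|\alpha_k-Z_k\|_2^2\le CL^{-2}.
\end{equation}
By invariance, for each deterministic $A$, we have $\E\alpha_k=0$, $\E(\alpha_kA\alpha_k)=0$, and
\begin{equation}\label{eq:moments}
\E(\alpha_kA\alpha_k^H)=\E(\alpha_k^HA\alpha_k)=v_k\tau(A)I,\qquad
\E|\tau(A\alpha_k)|^2=\frac{v_k}{M^2}\|A\|_2^2 .
\end{equation}
Here $v_k=M/(N'-kM)+O(N^{-2})$, so that $Lv_k-\sigma(k/L)\to0$ uniformly in $k<L'$.

\begin{lem}\label{le:Sigma}
For $k\le L'$, $\E\|\Gamma_k\Gamma_k^H-(1-kM/N')I\|_2^2\le C/L$.
\end{lem}

\begin{proof}
We have $\Gamma_{k+1}\Gamma_{k+1}^H=\Gamma_k(I-\alpha_k\alpha_k^H)\Gamma_k^H$ and $\|\Gamma_k\|\le1$. Thus $\Gamma_k\Gamma_k^H/\prod_{j<k}(1-v_j)$ is a martingale with increments of norm at most $C/L$. The product telescopes to $1-kM/N'+O(1/N)$.
\end{proof}

We record two more consequences of \eqref{eq:lattice}. Since $\rho_k^{-2}\alpha_k=\alpha_k\tilde\rho_k^{-2}$, the values at a point $w$ satisfy
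\begin{equation}\label{eq:CD}
b_{k+1}^Hb_{k+1}-f_{k+1}^Hf_{k+1}=|w|^2b_k^Hb_k-f_k^Hf_k=(|w|^2-1)\sum_{j\le k}b_j^Hb_j .
\end{equation}
By induction, for $|w|\ge1$ the matrix $b_k(w)$ is invertible and
\[
\Theta_k(w)=f_k(w)b_k(w)^{-1}
\]
is a contraction, which is unitary if $|w|=1$. Next, if $\zeta=w/|w|$, then $f_k(w)$ and $\zeta^{-k}b_k(w)$ satisfy \eqref{eq:lattice} at the point $|w|$ with the coefficients $\zeta^{k+1}\alpha_k$. Hence the laws of the singular values of $f_L(w)$ and of $\Theta_L(w)$ depend on $|w|$ only.

\section{The limits of the recursion.}\label{sec:HJ}

This section establishes the two limit laws in the unitary model.

\begin{prop}\label{pr:circle}
For $|w|=1$, the eigenvalue distribution of $(f_L(w)^Hf_L(w))^{-1}$ converges weakly in probability to $\mu_c$. Moreover,
\[
\E\|f_L(w)\|_2^2\to(1-c)^{-2}=\int y^{-1}d\mu_c(y).
\]
\end{prop}

\begin{prop}\label{pr:outside}
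Let $t>0$, $\eta>0$ and $|w|=e^{t/L}$. Then $\frac12\tau\log(\eta I+\Theta_L(w)^H\Theta_L(w))$ converges in probability to a constant. As $\eta\downarrow0$, this constant decreases to $\Phi_c(t)-t$.
\end{prop}

Both proofs use the following compactness statement.

\begin{lem}\label{le:compact}
Let $X_0=I,X_1,\dots,X_L$ be random nonnegative $M\times M$ matrices, and let $\Psi_k(u)=\tau\log(e^uI+X_k)$. Suppose that, for a smooth function $\cH$ and each fixed $u\in\R$,
\[
\Psi_{k+1}(u)-\Psi_k(u)=L^{-1}\cH\big(k/L,u,\Psi_k'(u)\big)+m_k+r_k,
\]
where the $m_k$ are martingale differences, $\sum_k\E m_k^2\to0$ and $\sum_k\E|r_k|\to0$. Then each subsequence has a further subsequence along which $(u,s)\mapsto\Psi_{\lfloor Ls\rfloor}(u)$ converges in law, locally uniformly with all its $u$-derivatives. Each limit $\Psi$ has bounded $u$-derivatives and satisfies
\[
\partial_s\Psi=\cH(s,u,\partial_u\Psi),\qquad\Psi(u,0)=\log(1+e^u).
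\]
\end{lem}

\begin{proof}
The derivatives of $\Psi_k$ of each order $j\ge1$ are bounded by a constant depending on $j$ only. By Doob's inequality,
\[
\Psi_k(u)-\Psi_0(u)-L^{-1}\sum_{j<k}\cH\big(j/L,u,\Psi_j'(u)\big)
\]
tends to $0$ in probability, uniformly in $k$, for each $u$. This expression is locally Lipschitz in $u$, uniformly in $k$ and $N$, so the convergence is locally uniform. The Arzel\`a--Ascoli theorem gives tightness, and the integrated equation passes to the limit.
\end{proof}

Below, $\eta=e^u$, and $\E_k$ is the expectation given $\alpha_0,\dots,\alpha_{k-1}$.

\subsection{Proof of Proposition \ref{pr:circle}.}

All polynomials are evaluated at $w$. Put $X_k=f_k^Hf_k$ and $\beta=w\alpha_k\Theta_k^{-1}$. Given the past, $\beta$ has the law of $\alpha_k$. Since $f_{k+1}=\rho_k^{-1}(I-\beta)f_k$, we have $X_{k+1}=f_k^H(I+\Delta)f_k$, where
\[
\Delta=(I-\beta)^H(I-\beta\beta^H)^{-1}(I-\beta)-I=-\beta-\beta^H+\beta^H\beta+\beta\beta^H+O(L^{-3/2}).
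\]
Let $B=f_k(\eta I+X_k)^{-1}f_k^H$. Then $0\le B\le I$, $\tau(B)=1-\Psi_k'(u)$, and
\[
\Psi_{k+1}-\Psi_k=M^{-1}\log\det(I+B\Delta)=\tau(B\Delta)-\tfrac12\tau(B\Delta B\Delta)+O(L^{-3/2}).
\]
By \eqref{eq:moments}, up to $O(L^{-3/2})$,
\[
\E_k\Psi_{k+1}-\Psi_k=v_k\big(2\tau(B)-\tau(B)^2\big)=v_k\big(1-\Psi_k'(u)^2\big).
\]
The part of the increment that is linear in $\beta,\beta^H$ has variance $O(1/(LM^2))$, and the rest is $O(1/L)$. Lemma \ref{le:compact} therefore applies with $\cH(s,u,q)=\sigma(s)(1-q^2)$.

For any limit $\Psi$, the function $q=\partial_u\Psi$ is Lipschitz in $u$ and solves $\partial_sq+2\sigma q\,\partial_uq=0$. It is constant along the curves $du/ds=2\sigma q$. As $\int_0^1\sigma=\ell$, the number $q=q(u,1)$ satisfies $q/(1-q)=e^{u-2\ell q}$, which is \eqref{eq:mu}. This equation has a unique root in $(0,1)$, so $\Psi_L'(u)$ converges to it in probability. But $\Psi_L'(u)$ is the integral of $\eta y/(1+\eta y)$ against the eigenvalue distribution of $X_L^{-1}$. The root tends to $0$ as $\eta\to0$ and to $1$ as $\eta\to\infty$, so no mass escapes to $0$ or $\infty$. This proves the first assertion.

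Finally, $\E_k\tau(X_{k+1})=(1+2v_k+O(L^{-3/2}))\tau(X_k)$, so $\E\tau(X_L)\to e^{2\ell}$. By \eqref{eq:mu}, $\int y^{-1}d\mu_c=\lim_{\eta\to\infty}\eta(1-q)=e^{2\ell}$ as well. \qed

\subsection{Proof of Proposition \ref{pr:outside}.}

\emph{The equation.} Put $X_k=\Theta_k^H\Theta_k$, $T=\Theta_k/w$, $\Lambda=T^HT=e^{-2t/L}X_k$ and $\alpha=\alpha_k$. Then $\Theta_{k+1}=fb^{-1}$, with $f=\rho_k^{-1}(T-\alpha)$ and $b=\tilde\rho_k^{-1}(I-\alpha^HT)$. As in \eqref{eq:CD}, $f^Hf-b^Hb=\Lambda-I$. Moreover $b^Hb=I+\Delta$, where
\[
\Delta=-T^H\alpha-\alpha^HT+T^H\alpha\alpha^HT+\alpha^H\alpha+O(L^{-3/2}).
\]
Consequently,
\[
\Psi_{k+1}=\tau\log\big(\eta I+\Lambda+(1+\eta)\Delta\big)-\tau\log(I+\Delta).
\]
Let $R=(\eta I+\Lambda)^{-1}$. Expanding to second order and using \eqref{eq:moments}, we find that $\E_k\Psi_{k+1}-\tau\log(\eta I+\Lambda)$ equals, up to $O(L^{-3/2})$,
\[
v_k\Big\{\tau\big[((1+\eta)R-I)(I+\Lambda)\big]-(1+\eta)^2\tau(R)\tau(R\Lambda)+\tau(\Lambda)\Big\}.
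\]
Since $\tau(R\Lambda)=1-\eta\tau(R)$, the expression in braces is $\eta\,((1+\eta)\tau(R)-1)^2$. With $q=\Psi_k'(u)$, we also have
\[
\eta\tau(R)=q+O(L^{-1}),\qquad\tau\log(\eta I+\Lambda)=\Psi_k-\frac{2t}L(1-q)+O(L^{-2}).
\]
The fluctuations are bounded as before. Thus Lemma \ref{le:compact} applies with
\[
\cH(s,u,q)=-2t(1-q)+\sigma(s)\,\eta^{-1}\big((1+\eta)q-\eta\big)^2 .
\]

Since $0\le X_k\le I$, any limit has the form $\Psi(u,s)=\int\log(\eta+y)\,dm_s(y)$, for a continuous path of probability measures $m_s$ on $[0,1]$ with $m_0=\delta_1$. For $0<\ph<2\pi$, put
\[
V(\ph,s)=ts+\frac12\int\log\Big(\sin^2\frac\ph2+y\cos^2\frac\ph2\Big)dm_s(y).
\]
If $\ph<\pi$ and $\eta=\tan^2(\ph/2)$, then $V=ts+\frac12(\Psi-\log(1+\eta))$. Differentiation gives, with $q=\partial_u\Psi$,
\[
\partial_\ph V=\frac{(1+\eta)q-\eta}{2\sqrt\eta},\qquad q=\sin^2\frac\ph2+\sin\ph\,\partial_\ph V .
\]
Hence
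\begin{equation}\label{eq:HJ}
\partial_sV=t\sin^2\frac\ph2+t\sin\ph\,\partial_\ph V+2\sigma(s)(\partial_\ph V)^2,\qquad V(\ph,0)=0.
\end{equation}
By continuity and by the symmetry $\ph\mapsto2\pi-\ph$, this holds on all of $(0,2\pi)$.

\emph{Its solution.} Let $\ph(s)$ be an $H^1$ path with values in $(0,2\pi)$. Differentiating $V(\ph(s),s)$ and completing the square in \eqref{eq:HJ}, we obtain
\begin{equation}\label{eq:verif}
V(\ph(1),1)=\cA_t(\ph)+\int_0^12\sigma\Big(\partial_\ph V+\frac{\ph'+t\sin\ph}{4\sigma}\Big)^2ds .
\end{equation}
Fix $\epsilon\in(0,\pi)$ and solve $\ph'=-t\sin\ph-4\sigma\,\partial_\ph V$ backwards from $\ph(1)=\epsilon$. The right-hand side is locally Lipschitz in $\ph$, nonpositive on $(0,\pi]$, and zero at $\pi$. So the solution $\ph_\epsilon$ exists on $[0,1]$ and stays in $[\epsilon,\pi)$. For this path the integral in \eqref{eq:verif} vanishes. Hence $V(\epsilon,1)$ is the maximum of $\cA_t$ over paths in $(0,2\pi)$ that end at $\epsilon$. It is deterministic and does not depend on the subsequence, which proves the first assertion.

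It remains to show that $V(\epsilon,1)\to\Phi_c(t)$ as $\epsilon\downarrow0$. Replacing $\ph$ by its distance to $2\pi\mathbb Z$ does not change $\cA_t(\ph)$, so in \eqref{eq:action} we may take $\ph$ with values in $[0,\pi]$. For such $\ph$, $V(\epsilon,1)\ge\cA_t(\ph+\epsilon)\to\cA_t(\ph)$. Thus $\liminf V(\epsilon,1)\ge\Phi_c(t)\ge0$. In particular $\cA_t(\ph_\epsilon)$ is bounded below, so $\ph_\epsilon'$ is bounded in $L^2$. Therefore
\[
V(\epsilon,1)=\cA_t(\ph_\epsilon-\epsilon)+O(\epsilon)\le\Phi_c(t)+O(\epsilon),
\]
and the proof is complete. \qed

\section{Comparison with the block-Hankel matrix.}\label{sec:comparison}

Replacing $x$ by $G_0^{-1}x$ changes $\hat a$ into $G_0^{-1}\hat aG_0$ and affects none of our statements, apart from the value of $\kappa$. From now on we assume $G(0)=\Sigma=I$. Let $G_D$ and $\tilde G_D$ be the Fej\'er means of degree $D$ of $G$ and $G^{-1}$. They equal $I$ at $0$, and by Assumption \ref{as:G},
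\begin{equation}\label{eq:fejer}
\sup_{|w|\le1}\big(\|G(w)-G_D(w)\|+\|\tilde G_D(w)G(w)-I\|\big)\le CD^{-\gamma}.
\end{equation}
We put
\[
\delta=L^{-\gamma/4}+\Big(\frac{\log N}M\Big)^{1/4}.
\]

\begin{prop}\label{pr:coupling}
Under Assumptions \ref{as:dim} and \ref{as:G}, the unitary model can be constructed together with $x$ so that
\[
\|\hat aG_D-\Gamma_Lf_L\|_2+\|\hat\Sigma-\Gamma_L\Gamma_L^H\|_2=O_P(\delta),
\]
and so that $X^U$ and $[Y^T,W^T]^T$ are well conditioned w.h.p.
\end{prop}

For a sequence $z$, let $\cW(z)$ be the $M(L'+1)\times N$ matrix with blocks $N^{-1/2}z(n-l)$, $0\le l\le L'$, $1\le n\le N$. The first $L+1$ block rows of $\cW(x)$ form $[Y^T,W^T]^T$, and $\hat a$ minimizes $\|p\cW(x)\|_2$ subject to $p(0)=I$ and $\deg p\le L$. The proof of the proposition needs two lemmas.

\begin{lem}\label{le:hankel}
The matrix $\cW(\eps)$ is well conditioned w.h.p. If $z$ is a centred stationary circular Gaussian sequence with spectral density at most $s^2I$, then $\E\|\cW(z)\|\le Cs$.
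\end{lem}

\begin{proof}
Write $\cW(\eps)=\sum_i\xi_iA_i$, where the $\xi_i$ are the scalar entries of $\eps$. The $A_i$ have disjoint supports and $\tr A_iA_i^H\le C/M$. Also $\sum_iA_iA_i^H=I$ and $\sum_iA_i^HA_i=c'I$, with $c'=M(L'+1)/N\to c$.

The free model is $\cW_{\rm free}=\sum_iA_i\otimes(l_i+\tilde l_i^*)$, where the $l_i,\tilde l_i$ are creation operators on a full Fock space, that is, isometries with mutually orthogonal ranges. Its adjoint is the sum of the isometry $\sum_iA_i^H\otimes\tilde l_i$ and an operator of norm $\sqrt{c'}$. So the spectrum of $\cW_{\rm free}\cW_{\rm free}^*$ lies in $[(1-\sqrt{c'})^2,(1+\sqrt{c'})^2]$.

Apply (B1) to $X=\left[\begin{smallmatrix}I&\cW(\eps)\\\cW(\eps)^H&0\end{smallmatrix}\right]$, for which $a\le1$ and $v^2\le C/M$. By Assumption \ref{as:dim}, the error is $o(1)$ for $u=\sqrt{\log N}$. By a Schur complement, a number $y>0$ is in the spectrum of $X$ if and only if $y(y-1)$ is in that of $\cW(\eps)\cW(\eps)^H$, and likewise for the free model. This proves the first assertion. Integrating the tail in (B1) gives $\E\|\cW(\eps)\|\le C$.

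For the second assertion, add to $z$ an independent centred Gaussian sequence so that the sum is white with covariance $s^2I$, and use Jensen's inequality.
\end{proof}

\begin{lem}\label{le:perturb}
Let $X$ and $X'$ be well conditioned matrices with $M(L'+1)$ linearly independent rows, and let $T=XX^H$ and $T'=X'X'^H$. Then $\|a_k[X]\|\le C$, and
\[
\|a_k[X']-a_k[X]\|_2+\|\Sigma_k[X']-\Sigma_k[X]\|_2\le C\|a_k[X](T'-T)\|_2 .
\]
\end{lem}

\begin{proof}
Write $a,a'$ for the two filters, and let $\Pi$ project on the block coordinates $1,\dots,k$. The normal equations are $aT\Pi=a'T'\Pi=0$. They imply that $aTa^H$ is at most the upper left block of $T$, which bounds $\|a\|$. Since $a'-a=(a'-a)\Pi$, they also give
\[
(a'-a)\Pi T'\Pi=-a(T'-T)\Pi,\qquad a'T'a'^H-aTa^H=a(T'-T)a'^H .\qedhere
\]
\end{proof}

\subsection{White noise.}

Put $a_k=a_k[\cW(\eps)]$ and $\Sigma_k=\Sigma_k[\cW(\eps)]$. We first construct the unitary model so that, for $k\in\{L-D,L,L'\}$,
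\begin{equation}\label{eq:white}
\|a_k-\Gamma_kf_k\|_2+\|\Sigma_k-\Gamma_k\Gamma_k^H\|_2=O_P(\delta^2).
\end{equation}

Let $E=N^{-1/2}[\eps(1-L'),\dots,\eps(N)]$, let $U_0$ be the cyclic delay of size $N'$, and let $X^\circ$ have block rows $EU_0^l$, $0\le l\le L'$. Then $X^\circ=[X^e,\cW(\eps)]$, where $X^e$ consists of the $L'$ columns that wrap around. The matrix $X^e$ is a submatrix of a matrix distributed as $\cW(\eps)$. So w.h.p. $\|X^e\|\le C$ and $X^\circ$ is well conditioned.

The filter $a^\circ=a_k[X^\circ]$ is unchanged by cyclic shifts of the columns of $E$. The $N'$ columns of $a^\circ X^\circ$ are therefore identically distributed, and
\[
\E\|a^\circ X^e\|_2^2=\frac{L'}{N'}\E\|a^\circ X^\circ\|_2^2\le\frac{L'}{N'}\E\|E\|_2^2=\frac{L'}N\le\frac CM .
\]
The Gram matrices of $X^\circ$ and $\cW(\eps)$ differ by $X^e(X^e)^H$. By Lemma \ref{le:perturb}, their filters and error covariances differ by $O_P(M^{-1/2})$.

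Write $U_0=Q\diag(e^{2\ii\pi j/N'})Q^H$ with $Q$ unitary. Let $\omega_j$ be the ordered eigenangles of an independent Haar matrix of size $N'$. Put $\Delta=Q\diag(\omega_j-2\pi j/N')Q^H$ and $U_1=U_0e^{\ii\Delta}$. By (B2), $\|\Delta\|\le C(\log N)/N$ w.h.p. With $\Lambda=\diag(lI_M)_{0\le l\le L'}$, the matrix with block rows $EU_1^l$ equals
\[
\sum_{m\ge0}\frac{(\ii\Lambda)^mX^\circ\Delta^m}{m!},
\]
an expansion familiar from the theory of nonharmonic Fourier series. W.h.p. it is within $(e^{L'\|\Delta\|}-1)\|X^\circ\|\le C(\log N)/M$ of $X^\circ$ in spectral norm. By (B3), multiplying each of its block rows by $(EE^H)^{-1/2}$ changes it by at most $C(L^{-1/2}+M^{-1})$ w.h.p. Call the result $X^1$.

Let $Q'$ be another independent Haar matrix, and put $U=Q'^HU_1Q'$ and $F_0=(EE^H)^{-1/2}EQ'$. Then $U$ is Haar distributed, and $F_0$ is independent of $U$ because the law of $E$ is unitarily invariant. The corresponding unitary model is $X^U=X^1Q'$. It has the same Gram matrix as $X^1$, so it is well conditioned w.h.p. Lemma \ref{le:perturb} and \eqref{eq:aU} now give \eqref{eq:white}.

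\subsection{Proof of Proposition \ref{pr:coupling}.}

By \eqref{eq:fejer} and Lemma \ref{le:hankel}, the matrices $R=\cW(x-G_D\eps)$ and $\tilde R=\cW(\tilde G_Dx-\eps)$ have spectral norm $O_P(\delta^2)$. For each polynomial $p$ of degree at most $L$,
\begin{equation}\label{eq:colour}
p\cW(x)=(pG_D)\cW(\eps)+pR .
\end{equation}
Applied to polynomials with a single row, this shows that $[Y^T,W^T]^T$ is well conditioned w.h.p. In particular $\|\hat a\|\le C$ w.h.p.

The polynomial $a_{L-D}\tilde G_D$ has degree at most $L$ and equals $I$ at $0$. The minimality of $\hat a$ therefore gives
\[
\|\hat a\cW(x)\|_2\le\|(a_{L-D}\tilde G_D)\cW(x)\|_2=\|a_{L-D}\cW(\eps)+a_{L-D}\tilde R\|_2 .
\]
Together with \eqref{eq:colour}, this shows that $p=\hat aG_D$ satisfies
\[
\|p\cW(\eps)\|_2^2\le\tau(\Sigma_{L-D})+O_P(\delta^2).
\]
The same bound holds for $p=a_L$. Both polynomials have degree at most $L'$ and equal $I$ at $0$. By Pythagoras' theorem, \eqref{eq:white} and Lemma \ref{le:Sigma}, each of them satisfies
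\begin{align*}
\|(p-a_{L'})\cW(\eps)\|_2^2&=\|p\cW(\eps)\|_2^2-\tau(\Sigma_{L'})\\
&\le\tau(\Sigma_{L-D})-\tau(\Sigma_{L'})+O_P(\delta^2)=\frac{2DM}{N'}+O_P(\delta^2)=O_P(\delta^2).
\end{align*}
Since $\cW(\eps)$ is well conditioned, $\|\hat aG_D-a_L\|_2=O_P(\delta)$. The residuals $\hat a\cW(x)$ and $a_L\cW(\eps)$ then differ by $O_P(\delta)$ in $\|\cdot\|_2$, and their spectral norms are bounded w.h.p. Hence $\|\hat\Sigma-\Sigma_L\|_2=O_P(\delta)$. We conclude by \eqref{eq:white}. \qed

\subsection{Proofs of Theorem \ref{th:spec} and Corollary \ref{co:scalar}.}

Let $w=e^{-2\ii\pi\nu}$. The eigenvalues in Theorem \ref{th:spec} are the inverse squares of the singular values of $B(\nu)=\hat\Sigma^{-1/2}\hat a(w)G(w)$. The matrix $B^U(\nu)=(\Gamma_L\Gamma_L^H)^{-1/2}\Gamma_Lf_L(w)$ has the singular values of $f_L(w)$. Both error covariances are well conditioned w.h.p., being Schur complements of well conditioned positive matrices.

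By Proposition \ref{pr:coupling}, \eqref{eq:fejer} and the Cauchy--Schwarz inequality, the trace norm of $(B(\nu)-B^U(\nu))/M$, integrated over $\nu$, is $O_P(\delta)$. By Mirsky's inequality, this trace norm bounds the Wasserstein distance of order $1$ between the two singular value distributions. Theorem \ref{th:spec} now follows from Proposition \ref{pr:circle}, by taking $\nu$ uniform and independent of everything else. \qed

\medskip
The limit \eqref{eq:in} follows from Proposition \ref{pr:coupling} and Lemma \ref{le:Sigma}.

Since $f_LX^U$ has orthonormal rows, the block row $f_L$ has bounded spectral norm w.h.p. The left-hand side of \eqref{eq:out} is therefore
\[
\|\hat aG\|_2^2=\|\Gamma_Lf_L\|_2^2+o_P(1)=(1-c)\|f_L\|_2^2+o_P(1).
\]
Put $\xi=\|f_L\|_2^2-(1-c)^{-2}$. By Proposition \ref{pr:circle}, $\E\xi\to0$. The same proposition, applied to the test functions $\min(1/y,K)$ with $K$ large, shows that the negative part of $\xi$ tends to $0$ in mean. Hence $\E|\xi|\to0$, which proves \eqref{eq:out}.

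By successive Schur complements, $\det WW^H=\prod_{k<L}\det\hat\Sigma^{(k)}$, where, by stationarity, $\hat\Sigma^{(k)}$ has the law of the residual covariance of the fit of order $k$. W.h.p. all these matrices are well conditioned. For $k=\lfloor sL\rfloor$ with $0<s<1$, \eqref{eq:in} applies with $cs$ in place of $c$, and gives $M^{-1}\log\det\hat\Sigma^{(k)}\to\log(1-cs)$ in probability. The corresponding factors of $\det\E(WW^H)$ are determinants of the true prediction error covariances. These lie between $I$ and $(1+C(1+k)^{-\gamma})I$, as one sees by using the filter $\tilde G_k$. Dominated convergence in $s$ gives \eqref{eq:logdet}. \qed

\section{Control of the small singular values.}\label{sec:small}

For an $M\times M$ matrix $A$, let $n(A,u)$ be the fraction of its singular values that are at most $u$. The min-max principle gives
\begin{equation}\label{eq:count}
n(A,u)\le n(B,2u)+u^{-2}\|A-B\|_2^2 .
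\end{equation}
We need a bound on the number of small singular values in the unitary model, and a bound on the smallest one in the original model.

\begin{prop}\label{pr:wegner}
Fix $t_2>0$. For $1\le|w|\le e^{t_2/L}$ and $u\ge L^{-2/3}$,
\[
\E\,n(\Theta_L(w),u)\le C\big(u^{1/4}+M^{-1}\big).
\]
\end{prop}

\begin{prop}\label{pr:smin}
Under Assumptions \ref{as:dim} and \ref{as:G}, there are a nice constant $C_0$ and events $\Omega_N$ with $\PP(\Omega_N)\to1$ such that, for each $w$ with $|w|\ge1$,
\[
\PP\big(\Omega_N\cap\{\|\hat a(w)^{-1}\|>N^{C_0}\}\big)\le N^{-10}.
\]
\end{prop}

\subsection{Proof of Proposition \ref{pr:wegner}.}

We first recall a standard bound. If $A$ is deterministic and $Z$ has i.i.d. complex Gaussian entries of variance $v/M$, then
\begin{equation}\label{eq:ginibre}
\E\,n(A+Z,u)\le2u/\sqrt v+1/M .
\end{equation}
Indeed, let $j=\lceil Mu/\sqrt v\rceil$, which we may assume less than $M$, and delete $j$ rows of $A+Z$ to obtain $B$. Then $Mn(A+Z,u)\le j+u^2\tr(BB^H)^{-1}$. This trace is the sum of the inverse squared distances of each row to the span of the others \cite{TV}. Each term has expectation at most $M/(vj)$, and \eqref{eq:ginibre} follows.

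We may assume that $w>0$ and $u\le1$. Let $m=\lceil Lu^{3/2}\rceil$ and $h=m/L$, so that $u^{3/2}\le h\le2u^{3/2}$, and let $k_0=L-m$. For $k\ge k_0$, let $P_k$ be the $2M\times M$ matrix with blocks $f_k(w)b_{k_0}(w)^{-1}$ and $b_k(w)b_{k_0}(w)^{-1}$. The blocks of $P_{k_0}$ are $\Theta_{k_0}$ and $I$. By \eqref{eq:lattice} and \eqref{eq:alpha},
\[
P_{k+1}=\big(I+\Xi_k+O(1/L)\big)P_k,\qquad
\Xi_k=-\begin{bmatrix}0&\alpha_k\\\alpha_k^H&0\end{bmatrix}.
\]
The $\Xi_k$ are independent and centred, with norm at most $CL^{-1/2}$. Orthogonality of martingale increments gives successively $\E\|P_k\|_2^2\le C$, then $\E\|P_k-P_{k_0}\|_2^2\le Ch$, and then
\[
\E\Big\|P_L-P_{k_0}-\sum_{k_0\le k<L}\Xi_kP_{k_0}\Big\|_2^2\le Ch^2 .
\]
Put $Z=\sum_{k_0\le k<L}Z_k$. It is independent of $\Theta_{k_0}$, and its entries have variance at least $h/(CM)$. By \eqref{eq:alpha}, the two blocks of $P_L$ can be written as $\Theta_{k_0}-Z+R$ and $I+R'$, with $\E\|R\|_2^2\le Ch^2$ and $\E\|R'\|_2^2\le Ch$. Thus
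\[
\Theta_L(I+R')=\Theta_{k_0}-Z+R .
\]
The matrix $I+R'$ has norm at most $2$ on a subspace of codimension at most $M\|R'\|_2^2$. Hence $n(\Theta_L,u)\le n(\Theta_L(I+R'),2u)+\|R'\|_2^2$. By \eqref{eq:count} and \eqref{eq:ginibre},
\[
\E\,n(\Theta_L,u)\le C\big(uh^{-1/2}+M^{-1}+h^2u^{-2}+h\big),
\]
which is the stated bound. \qed

\subsection{Proof of Proposition \ref{pr:smin}.}

We bound the gradient of $\log\det\hat a(w)$ with respect to the data, and then recover $\hat a(w)^{-1}$ from this gradient. Let $d(w)=(wI,\dots,w^LI)^T$ and $V(w)=W^H(WW^H)^{-1}d(w)$, so that
\[
\hat a(w)=I-YV(w),\qquad WV(w)=d(w).
\]

\emph{Step 1: the gradient.} The functions $\det WW^H$ and
\[
\det(WW^H)\det\hat a(w)=\det\begin{bmatrix}WW^H&d(w)\\YW^H&I\end{bmatrix}
\]
are polynomials of degree at most $2N$ in the real and imaginary parts of $x(1-L),\dots,x(N)$. Neither vanishes identically. To see this, place the $M$ coordinate vectors at the times $1+j(L+1)$, $0\le j<M$, and zeros elsewhere; then $WW^H=I/N$ and $\hat a=I$.

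The covariance matrix of the data is at least $\kappa^{-2}I$, so each real coordinate has a bounded conditional density given the others. For a nonzero polynomial $P$ of degree $m$ in one variable, $|P'/P|$ is at most $m$ divided by the distance to the nearest root. So each partial logarithmic derivative of our two polynomials exceeds $N^{16}$ in modulus with probability at most $CN^{-14}$. There are at most $N^2$ coordinates. Hence, on an event $\Omega(w)$ of probability at least $1-N^{-10}$, the matrix $\hat a(w)$ is invertible and the gradient of $\log\det\hat a(w)$ has norm at most $N^C$.

We now compute the complex-linear part of this differential, which amounts to holding $W^H$ fixed. Let $\xi=(\xi(n))_{1-L\le n\le N}$ be a variation of the data, and let $\dot Y,\dot W$ be the corresponding variations of $Y,W$. The variation of $\hat A$ is $(\dot Y-\hat A\dot W)W^H(WW^H)^{-1}$, and $\dot Y-\hat A\dot W=\hat a\cW(\xi)$. So the variation of $\hat a(w)$ is $-\hat a\cW(\xi)V(w)$. Put $K(w)=V(w)\hat a(w)^{-1}$. On $\Omega(w)$ we obtain
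\begin{equation}\label{eq:gradient}
\big|\tr\big(\hat a\cW(\xi)\,K(w)\big)\big|\le N^C\|\xi\|\qquad\text{for all }\xi ,
\end{equation}
where $\|\xi\|$ is the Euclidean norm. Let $\Omega_N$ be the event that $[Y^T,W^T]^T$ is well conditioned and that $\Omega(\zeta)$ holds for all $(N+L)$th roots of unity $\zeta$. Then $\PP(\Omega_N)\to1$. Since $WK(w)=d(w)\hat a(w)^{-1}$, on $\Omega_N$ we have
\begin{equation}\label{eq:aK}
\|\hat a(w)^{-1}\|\le C\|K(w)\|\qquad(|w|\ge1).
\end{equation}

\emph{Step 2: roots of unity.} We work on $\Omega_N$ and let $w$ be one of these roots. Taking $\xi$ supported at time $N$ in \eqref{eq:gradient} shows that the last row of $K(w)$ has norm at most $N^C$. Let $e\in\mathbb C^M$ be a unit vector, $y=\hat a(w)^{-1}e$ and $q=K(w)e\in\mathbb C^N$. Then
\[
|q_N|\le N^C,\qquad Wq=d(w)y,\qquad Yq=y-e .
\]
Let $W_+$ be the matrix $W$ advanced by one time step. Its block rows are $Y$ followed by the first $L-1$ block rows of $W$, so $W_+q=w^{-1}Wq-(e^T,0)^T$. On the other hand, $W_+q=WJq+q_Nz$, where $Jq=(0,q_1,\dots,q_{N-1})^T$ and $z$ is the last column of $W_+$, which has bounded norm. Therefore
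\[
\|W(Jq-w^{-1}q)\|\le N^C .
\]
The vector $q$ lies in the range of $W^H$, and $W$ is well conditioned. It follows that $|q^H(Jq-w^{-1}q)|\le N^C\|q\|$. But the numerical radius of $J$ is $\cos\frac\pi{N+1}$, so the left-hand side is at least $\|q\|^2/N^2$. Hence $\|K(w)\|\le N^C$, and $\|\hat a(w)^{-1}\|\le N^C$ by \eqref{eq:aK}.

\emph{Step 3: general $w$.} The map $\xi\mapsto\sqrt N\,\hat a\cW(\xi)$ is the cyclic convolution by $\hat a$ with period $N+L$, followed by restriction to the times $1,\dots,N$. By Step 2 and the discrete Fourier transform, this convolution has an inverse of norm at most $N^C$ on $\Omega_N$. We can therefore choose $\xi$ with $\hat a\cW(\xi)=K(w)^H$ and $\|\xi\|\le N^C\|K(w)\|$. On $\Omega_N\cap\Omega(w)$, inequality \eqref{eq:gradient} then gives $\|K(w)\|\le N^C$, and \eqref{eq:aK} ends the proof. \qed

\section{Convergence of the pole distribution.}\label{sec:poles}

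We first establish the properties of $\Phi_c$ that identify the limit, and then prove Theorem \ref{th:poles}.

\begin{lem}\label{le:Phi}
The function $\Phi_c$ is continuous and $\Phi_c(t)/t\to1$ as $t\to\infty$. Moreover $0<t_c<\infty$, $\Phi_c(t)=0$ for $t<t_c$, and $\Phi_c(t)>0$ for $t>t_c$.
\end{lem}

\begin{proof}
Clearly $0\le\Phi_c(t)\le t$. The paths with $\ph(1)=0$ and $\cA_t(\ph)\ge0$ are bounded in $H^1$, locally uniformly in $t$. So $\Phi_c$ is locally Lipschitz. The path
\[
\ph(s)=2\arctan(e^{t(1-s)}/t)-2\arctan(1/t)
\]
satisfies $|\ph'+t\sin\ph|\le2$, and tends to $\pi$ for each $s<1$ as $t\to\infty$. Hence $\Phi_c(t)/t\to1$.

For $t=0$ the solution of \eqref{eq:riccati} is zero, so $t_c>0$. For $t<t_c$, let $y$ solve \eqref{eq:riccati}, and put $p=\sin^2(\ph/2)$ and $\tilde V(\ph,s)=\frac12\log(1+y(s)p)$. When $\tilde V$ is inserted in \eqref{eq:HJ}, the left-hand side exceeds the right-hand side by
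\[
\frac{\sigma y^2p}{2(1+yp)}\Big(1-\frac{1-p}{1+yp}\Big)\ge0 .
\]
The computation leading to \eqref{eq:verif} then gives $\cA_t(\ph)\le\tilde V(0,1)=0$ whenever $\ph(1)=0$. So $\Phi_c(t)=0$. In particular $t_c<\infty$.

Let $t>t_c$. We have $y=z/\chi$, where
\[
\chi'=-t\chi-\sigma z,\qquad z'=tz+2t\chi,\qquad\chi(0)=1,\quad z(0)=0 .
\]
The explosion time of $y$ is strictly decreasing in $t$, by comparison for the equation satisfied by $\arctan y$. Hence $\chi$ has a first zero $s_0<1$, and $\chi'(s_0)\ne0$. The quadratic part of $\cA_t$ at $0$ is
\[
\mathcal Q(\ph)=\int_0^1\Big[\frac{t\ph^2}4-\frac{(\ph'+t\ph)^2}{8\sigma}\Big]ds .
\]
Since $(z\chi)'=2t\chi^2-\sigma z^2$, we have $\mathcal Q(\chi1_{[0,s_0]})=0$. If $\mathcal Q$ were nonpositive on all paths vanishing at $1$, this path would be a maximizer. It would then solve the Euler--Lagrange equation and be $C^1$, which is false at $s_0$. So $\mathcal Q(\ph)>0$ for some admissible $\ph$, and $\cA_t(\epsilon\ph)>0$ for small $\epsilon$.
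\end{proof}

\subsection{Proof of Theorem \ref{th:poles}.}

Fix $0<t_1<t_2$ and write $w=e^{t/L-\ii\omega}$, with $t\in[t_1,t_2]$ and $\omega\in\R/2\pi\mathbb Z$. We denote by $\langle\cdot\rangle$ the average over $(t,\omega)$. Under the coupling of Proposition \ref{pr:coupling}, define
\[
\hat\Theta(w)=\Gamma_L^{-1}\,\hat a(w)\,G_D(w)\,b_L(w)^{-1}.
\]

\emph{Step 1: $\hat\Theta$ is close to $\Theta_L$ and detects the poles.} W.h.p. $X^U$ is well conditioned. Then, by Proposition \ref{pr:lattice}, $\|\Gamma_L^{-1}\|=\|f_L(0)\|\le C$ and $\|b_L(w)\|\le C\sqrt L$. The $ML\times ML$ matrix of coefficients of $b_0,\dots,b_{L-1}$ is also well conditioned. So \eqref{eq:CD} gives
\[
b_L(w)^Hb_L(w)\ge(|w|^2-1)\sum_{j<L}b_j(w)^Hb_j(w)\ge\frac{2t_1}L\cdot\frac LC\,I,
\]
that is, $\|b_L(w)^{-1}\|\le C$. Since $\hat aG_D-\Gamma_Lf_L$ has degree at most $2L$, Proposition \ref{pr:coupling} and Parseval's identity yield
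\begin{equation}\label{eq:close}
\big\langle\|\hat\Theta-\Theta_L\|_2^2\big\rangle=O_P(\delta^2).
\end{equation}
By Bernstein's inequality, $\|G_D(w)-G_D(w/|w|)\|\le CD/L$, so $G_D(w)$ is well conditioned. Hence $\det\hat\Theta$ is holomorphic on our annulus, and its zeros there are exactly the points $1/\lambda_j$ that lie in it, with multiplicity.

\emph{Step 2: convergence of the logarithmic potential.} Put $\mathcal L=M^{-1}\log|\det\hat\Theta|$. We claim that
\begin{equation}\label{eq:L1}
\big\langle|\mathcal L-\Phi_c(t)+t|\big\rangle\to0\quad\text{in probability.}
\end{equation}
Let $\mathcal B$ be the set of $(t,\omega)$ for which $\|\hat a(w)^{-1}\|>N^{C_0}$. By Proposition \ref{pr:smin} and Fubini's theorem, $\langle1_{\mathcal B}\rangle\le N^{-9}$ w.h.p. The poles are the eigenvalues of the block companion matrix of $\hat A$, so $|\lambda_j|\le1+\|\hat A\|\le C$ w.h.p. Each function $\log|1-\lambda_jw|$ then has bounded mean square. With the bounds of Step 1, this gives $\langle\mathcal L^2\rangle\le CN^2$. By the Cauchy--Schwarz inequality, $\mathcal B$ contributes $o_P(1)$ to \eqref{eq:L1}.

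For fixed $\epsilon\in(0,1)$, put $\mathcal L_\epsilon=\frac12\tau\log(\epsilon^2I+\hat\Theta^H\hat\Theta)$. Replacing $\hat\Theta$ by $\Theta_L$ changes it by at most $\|\hat\Theta-\Theta_L\|_2/\epsilon$. By \eqref{eq:close}, Proposition \ref{pr:outside} and dominated convergence, $\langle|\mathcal L_\epsilon-\Phi_c(t)+t|\rangle$ converges in probability to a constant that tends to $0$ with $\epsilon$. It remains to bound
\[
0\le\mathcal L_\epsilon-\mathcal L=\int_0^\infty n(\hat\Theta,u)\,\frac{\epsilon^2\,du}{u(u^2+\epsilon^2)}
\]
outside $\mathcal B$. There, w.h.p., $n(\hat\Theta,u)=0$ for $u<N^{-C_0-1}$. We split the integral at $u_0=\delta^{1/2}$ and use \eqref{eq:count}. This gives, outside $\mathcal B$,
\[
\mathcal L_\epsilon-\mathcal L\le C\log N\Big(n(\Theta_L,2u_0)+\frac{\|\hat\Theta-\Theta_L\|_2^2}{u_0^2}\Big)
+\int_{u_0}^\infty n(\Theta_L,2u)\,\frac{\epsilon^2\,du}{u(u^2+\epsilon^2)} .
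\]
We have $u_0\ge L^{-2/3}$ and $u_0^{1/4}\ge1/M$. By Proposition \ref{pr:wegner} and \eqref{eq:close}, the average of the first term is $O_P(\delta^{1/8}\log N)$. This tends to $0$ because $\min(M,L)\ge(\log N)^{34/\gamma}$. By Proposition \ref{pr:wegner} again, the second term has expectation at most $C\epsilon^{1/4}$. Letting $N\to\infty$ and then $\epsilon\to0$ proves \eqref{eq:L1}.

\emph{Step 3: the zeros.} Let $h_1\in C_c^\infty(t_1,t_2)$, and let $h_2$ be smooth and $2\pi$-periodic. Green's formula in the variable $\log w$ gives
\begin{multline*}
\frac1{ML}\sum_jh_1(-L\log|\lambda_j|)\,h_2(\arg\lambda_j)\\
=\iint\mathcal L\,\big(h_1''(t)h_2(\omega)+L^{-2}h_1(t)h_2''(\omega)\big)\,dt\,\frac{d\omega}{2\pi}.
\end{multline*}
By \eqref{eq:L1}, this converges in probability to $\int\Phi_ch_1''\,dt\int h_2\,\frac{d\omega}{2\pi}$.

For every $c\in(0,1)$ there is a sequence of models that satisfies the hypotheses of the theorem, for instance white noise with $M=L=\lfloor\sqrt{cN}\rfloor$. Taking $h_1\ge0$ and $h_2=1$, we see that $\Phi_c''$ is a positive measure on $(0,\infty)$, so $\Phi_c$ is convex. By Lemma \ref{le:Phi}, $\Phi_c'$ increases from $0$ to $1$. Hence $\pi_c=\Phi_c''$ is a probability measure, and its support starts at $t_c$.

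We have proved vague convergence in probability on $(0,\infty)\times(\R/2\pi\mathbb Z)$. The limit has mass $1$ and the empirical measures have mass at most $1$. So the mass outside large compact subsets of this set is arbitrarily small w.h.p., and the convergence holds for all the test functions of the theorem. \qed

\begin{rem}\label{re:painleve}
The supremum in \eqref{eq:action} is attained, since maximizing sequences are bounded in $H^1$ and $\cA_t$ is weakly upper semicontinuous. In the variable $r=t(1-cs)/c$, a maximizer satisfies the Euler--Lagrange equation
\[
\ph_{rr}+\frac{\ph_r+\sin\ph}r=\sin\ph\cos\ph,
\]
with $\ph=0$ at $r=t(1-c)/c$ and $\ph_r=\sin\ph$ at $r=t/c$. The function $y=e^{\ii\ph}$ then solves the third Painlev\'e equation
\[
y_{rr}=\frac{y_r^2}y-\frac{y_r}r+\frac{1-y^2}{2r}+\frac{y^3}4-\frac1{4y}.
\]
By Lemma \ref{le:Phi}, the zero solution is a maximizer exactly when $t\le t_c$.
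\end{rem}

\begin{thebibliography}{99}

\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo, R. van Handel, \emph{Matrix concentration inequalities and free probability}. Invent. Math. 234 (2023), 419--487.

\bibitem{BN} G. Barbarino, V. Noferini, \emph{The limit empirical spectral distribution of complex matrix polynomials}. arXiv:2102.02058.

\bibitem{BV} H. Bercovici, D. Voiculescu, \emph{L\'evy--Hin\v cin type theorems for multiplicative and additive free convolution}. Pacific J. Math. 153 (1992), 217--248.

\bibitem{Berk} K. N. Berk, \emph{Consistent autoregressive spectral estimates}. Ann. Statist. 2 (1974), 489--502.

\bibitem{Biane} P. Biane, \emph{Segal--Bargmann transform, functional calculus on matrix spaces and the theory of semi-circular and circular systems}. J. Funct. Anal. 144 (1997), 232--286.

\bibitem{BH} A. Bose, W. Hachem, \emph{Spectral measure of empirical autocovariance matrices of high dimensional Gaussian stationary processes}. arXiv:2110.08523.

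\bibitem{BG1} A. Bykhovskaya, V. Gorin, \emph{Cointegration in large VARs}. Ann. Statist. 50 (2022), 1593--1617.

\bibitem{BG2} A. Bykhovskaya, V. Gorin, \emph{Asymptotics of cointegration tests for high-dimensional VAR($k$)}. arXiv:2202.07150.

\bibitem{Deitmar} B. Deitmar, \emph{Marchenko--Pastur laws for Daniell smoothed periodograms}. arXiv:2408.14618.

\bibitem{DHK} B. K. Driver, B. C. Hall, T. Kemp, \emph{The Brown measure of the free multiplicative Brownian motion}. Probab. Theory Related Fields 184 (2022), 209--273.

\bibitem{GR} F. Gamboa, A. Rouault, \emph{Operator-valued spectral measures and large deviations}. J. Statist. Plann. Inference 154 (2014), 72--86.

\bibitem{GNT} J. Grela, M. A. Nowak, W. Tarnowski, \emph{Eikonal formulation of large dynamical random matrix models}. arXiv:2010.01690.

\bibitem{KN} R. Killip, I. Nenciu, \emph{Matrix models for circular ensembles}. Int. Math. Res. Not. 2004, no. 50, 2665--2701.

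\bibitem{LR} R. Lewis, G. C. Reinsel, \emph{Prediction of multivariate time series by autoregressive model fitting}. J. Multivariate Anal. 16 (1985), 393--411.

\bibitem{L16} P. Loubaton, \emph{On the almost sure location of the singular values of certain Gaussian block-Hankel large random matrices}. J. Theoret. Probab. 29 (2016), 1339--1443.

\bibitem{LM17} P. Loubaton, X. Mestre, \emph{Spectral convergence of large block-Hankel Gaussian random matrices}. In: Advances in Complex Analysis and Operator Theory, Birkh\"auser, 2017.

\bibitem{LM22} P. Loubaton, X. Mestre, \emph{On the asymptotic behaviour of the eigenvalue distribution of block correlation matrices of high-dimensional time series}. arXiv:2004.07226.

\bibitem{LRo} P. Loubaton, A. Rosuel, \emph{Properties of linear spectral statistics of frequency-smoothed estimated spectral coherence matrix of high-dimensional Gaussian time series}. arXiv:2111.08047.

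\bibitem{MM} E. S. Meckes, M. W. Meckes, \emph{Spectral measures of powers of random matrices}. Electron. Commun. Probab. 18 (2013); arXiv:1210.2681.

\bibitem{Neretin} Yu. A. Neretin, \emph{Hua-type integrals over unitary groups and over projective limits of unitary groups}. Duke Math. J. 114 (2002), 239--266.

\bibitem{OU} A. Onatski, H. Uhlig, \emph{Unit roots in white noise}. Econometric Theory 28 (2012), 485--508.

\bibitem{SZ} R. Shah, E. Zeng, \emph{Spectra of random polynomial matrices: the petaloid law}. arXiv:2609.40232.

\bibitem{TV} T. Tao, V. Vu, \emph{Random matrices: universality of ESDs and the circular law}, with an appendix by M. Krishnapur. Ann. Probab. 38 (2010), 2023--2065.

\bibitem{Vershynin} R. Vershynin, \emph{Introduction to the non-asymptotic analysis of random matrices}. In: Compressed Sensing, Cambridge University Press, 2012.

\bibitem{Whittle} P. Whittle, \emph{On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix}. Biometrika 50 (1963), 129--134.

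\end{thebibliography}

\end{document}
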